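# A Sharp Noise Threshold for Topology Privacy in Dense Random Consensus Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— Consider $N$ agents that run the linear consensus iteration and report their states forever, with white Gaussian or Laplacian noise of scale $\sigma$. We determine how much noise hides the links from an eavesdropper who reads every report. Links are present independently with a fixed probability $p$, nominal weights are drawn from a bounded density, and $K$ experiments start from Gaussian states. The eavesdropper knows the weights, the initial states, and the status of all but a random fraction $\rho$ of the pairs. For $\sigma$ smaller than every power of $1/N$, there is an all-or-nothing transition at $K\log^2(1/\sigma)=\tfrac12\rho h N\log N$, where $h$ is the binary entropy of $p$. With less noise, exhaustive least squares recovers every link. With more noise, the posterior probability of each unknown link converges to its prior. On the private side, one experiment still gives the convergence rate to within $O(N^{-3/2}\log^4N)$. For unit weights, we locate the exact recovery threshold up to a factor $\sqrt2$ in $\log(1/\sigma)$. The privacy guarantee is Bayesian rather than differential.**

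## I. Introduction

The trajectories of a consensus network depend on its links, so agents that report their states to a monitoring center also disclose the topology. Katewa, Chakrabortty and Gupta [1] proposed that each agent add white noise to its reports, calibrated for differential privacy (DP). They simulated its effect on an eavesdropper's nonlinear least squares (NLS) estimate of the topology and on an administrator's estimate of the eigenvalues. They suggested that noise could defeat the first estimate while sparing the second. This raises two questions. At what noise level does the topology stop being identifiable? Is anything left for the administrator at that level?

Later work has developed DP mechanisms for network identification [2] and Laplacian spectra [3], and feedback laws that obstruct identification [4]. Without noise, one trajectory can determine the topology [5] and the eigenvalues [6]. Lower bounds on the observation time are known for systems driven by persistent noise [7], [8]. The ill-conditioning of Krylov matrices is also well known [9], and it limits what a noisy transient can reveal. To our knowledge, none of these results locates the noise level at which a transient ceases to reveal a discrete topology.

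The contributions of this paper are as follows.

1. For dense random networks with generic known weights and Gaussian initial states, we find this level with its exact constant (Theorem 3.1). For one experiment and no known links, it is
$$\sigma^*=\exp\Big(-\sqrt{\tfrac12hN\log N}\Big).$$
If the exponent is enlarged by any fixed factor, $O(\sqrt{N/\log N})$ samples determine the whole topology. If it is reduced by any fixed factor, the infinite record gives vanishing information about each link.
2. For unit weights we prove bounds within a factor $\sqrt2$ in the exponent (Theorem 4.1). We also show that every unweighted network with eigenvalue multiplicities $O(\sqrt N)$ is exposed by one experiment at the same scale (Theorem 4.2).
3. In the random model, noise that hides the links still lets the administrator estimate the convergence rate to within $O(N^{-3/2}\log^4 N)$ (Theorem 4.3). A separation of the kind sought in [1] therefore holds, in the Bayesian sense, for the mechanism of [1].

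All-or-nothing transitions are known in sparse linear regression [10], where the design is independent of the unknown. Here the regressors are generated by the unknown network, and they decay geometrically. The proofs use the area theorem of coding theory [11], the eigenvalue counting argument of [12], and Odlyzko's subspace lemma [13]. The eigenvalue estimate follows the analysis of randomly started Krylov methods in [14].

## II. Problem Formulation

### A. Mathematical Notation

Logarithms are natural. We write $h(\cdot)$ for binary entropy, $h=h(p)$, $\mathsf H$ for entropy and $\mathsf I$ for mutual information. The norm $\|\cdot\|$ is Euclidean or spectral, and the norm of a polynomial is that of its coefficient vector. Let $\Pi=I-\mathbf 1\mathbf 1^T/N$. The set of pairs of agents is $\mathcal E$, and $M=|\mathcal E|$. For $e=\{i,l\}$, $b_e$ is the difference of the $i$th and $l$th coordinate vectors. An event holds *w.h.p.* if its probability tends to one as $N\to\infty$. Constants $C$ depend only on the fixed parameters below.

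### B. Consensus Algorithm

Each pair $e$ has a status $a_e\in\{0,1\}$ and a nominal weight $w_e\in[0,1]$. The agents implement $x(k+1)=Px(k)$, where
$$P=P(a)=I-\frac{L(a)}N,\qquad L(a)=\sum_{e\in\mathcal E}a_ew_eb_eb_e^T .$$
This matrix is symmetric and stochastic, with eigenvalues in $[0,1]$. The system is run $K\ge1$ times, from initial states $x_1,\dots,x_K$. The reports are
$$\tilde y_r(k)=P^kx_r+\sigma n_r(k),\qquad k\geq0,\quad 1\le r\le K. \tag{1}$$

*Assumptions A1:* The following objects are mutually independent.

(i) The $a_e$ are i.i.d. Bernoulli$(p)$, with $p\in(0,1)$ fixed.

(ii) The weights are either *generic*, meaning i.i.d. with a fixed bounded density on $[0,1]$, or *unit*, meaning all equal to one. Their mean is $\mu$.

(iii) The $x_r$ are i.i.d. standard Gaussian vectors.

(iv) The entries of the $n_r(k)$ are i.i.d., either standard Gaussian or $Lap(0,1)$.

(v) The set $\mathcal H\subseteq\mathcal E$ of unknown pairs contains each pair independently with a fixed probability $\rho\in(0,1]$.

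The eavesdropper sees all reports $\tilde y$ and the side information
$$Z=(w,\ x_1,\dots,x_K,\ \mathcal H,\ a_{\mathcal E\setminus\mathcal H}).$$

*Assumption A2:* With $s=\log(1/\sigma)$,
$$\frac{s}{\log N}\to\infty,\qquad \frac{Ks^2}{N\log N}\to\alpha\in(0,\infty).$$

Put $m=\lfloor 2s/\log N\rfloor$. Then $m\to\infty$ and $Km^2\log N=O(N)$. Consequently
$$m=o(\sqrt N),\qquad Ks/\sqrt N\to\infty,\qquad Km(m\log\log N+\log N)=o(N). \tag{2}$$

### C. Topology Identification Using NLS Estimation

Let $\mathcal H_i$ be the set of unknown pairs that contain agent $i$, and $\mathcal H[S]$ the set of those inside a set $S$ of agents. Call $a'\in\{0,1\}^{\mathcal E}$ *admissible* if

- it agrees with $a$ outside $\mathcal H$;
- for each $i$, its number of links in $\mathcal H_i$ is within $N^{2/3}$ of $p|\mathcal H_i|$;
- for each $S$, its number of links in $\mathcal H[S]$ is within $N^{5/3}$ of $p|\mathcal H[S]|$.

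By Hoeffding's inequality and a union bound, w.h.p. $a$ is admissible, $|\mathcal H_i|\le\rho N+N^{2/3}$ for all $i$, and $|\mathcal H[S]|\le\rho|S|^2/2+N^{5/3}$ for all $S$. Comparing with Bernoulli probabilities, the numbers of admissible patterns on $\mathcal H_i$ and on $\mathcal H[S]$ are then at most
$$e^{\rho hN+o(N)}\quad\text{and}\quad e^{\rho h|S|^2/2+o(N^2)}, \tag{3}$$
respectively.

The NLS estimate minimizes
$$J(a')=\sum_{r=1}^K\sum_{k=0}^m\|\tilde y_r(k)-P(a')^kx_r\|^2$$
over admissible $a'$. Let $\mathcal L$ be the list of admissible $a'$ with $J(a')\le N^2\sigma^2$. Since $\mathbb E J(a)\le2NK(m+1)\sigma^2=o(N^2\sigma^2)$, we have $a\in\mathcal L$ w.h.p. The estimate is exact whenever $\mathcal L=\{a\}$.

### D. Privacy of the Links

*Definition 2.1: Link information:* The link information is
$$\iota_N(\rho)=\frac1M\sum_{e\in\mathcal E}\mathsf I(a_e;\tilde y\mid Z,\ e\in\mathcal H).$$
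The links are *hidden* if $\iota_N(\rho)\to0$.

*Remark 2.2:* Under A1 all terms of this sum are equal. If the links are hidden, Pinsker's inequality shows that the posterior probability of each unknown link tends to $p$ in mean. The same then holds for an eavesdropper who lacks the weights or the initial states. This notion differs from DP, which must also withstand an eavesdropper who knows every link but one. Under A2, such an eavesdropper can read the last link from $\tilde y_1(1)$.

*Problem Objective:* Determine for which $\alpha$ the links are hidden, for which $\alpha$ they can be recovered, and how accurately the convergence rate can be estimated while they are hidden.

## III. The Noise Threshold

### A. The Main Result

*Theorem 3.1:* Under A1 and A2 with generic weights:

(i) $N^{-2}\,\mathsf I(a;\tilde y\mid Z)\to\min\{\alpha,\rho h/2\}$.

(ii) If $\alpha<\rho h/2$, the links are hidden.

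(iii) If $\alpha>\rho h/2$, the NLS estimate equals $a$ w.h.p.

The proof is completed in Section III-E. It uses the rescaled matrix
$$W=\frac{p\mu N\Pi-L(a)}{\sqrt N}.$$
We have $W\mathbf 1=0$, and on $\mathbf 1^\perp$,
$$P=\bar\lambda I+W/\sqrt N,\qquad\bar\lambda=1-p\mu .$$
Informally, the reports give each coordinate of $W^jx_r$ to a precision of $s-\frac j2\log N$ nats. Summing over $j<m$ gives $s^2/\log N$ nats per agent and experiment, or $\alpha N^2$ in total. The unknown links have entropy about $\rho hN^2/2$. We must show that essentially none of this precision is redundant.

### B. Spectrum of the Network

The two lemmas here hold for generic and for unit weights. Put $\ell=N^{-1/2}$.

*Lemma 3.2:* W.h.p., $\|W\|\le\log N$, and every interval of length $u\ge\ell$ contains at most $CNu$ eigenvalues of $W$.

*Proof:* The variables $\xi_e=a_ew_e-p\mu$ are independent, centered and bounded by one, with a common variance $v>0$. Also $W=-\ell\sum_e\xi_eb_eb_e^T$.

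The matrix Bernstein inequality [15] concerns sums of independent centered symmetric matrices $X_e$ with $\|X_e\|\le B$ and $\|\sum\mathbb EX_e^2\|\le V$. It gives $\mathbb P(\|\sum X_e\|\ge t)\le2N\exp(-t^2/(2V+2Bt/3))$. Taking $B=2\ell$, $V=2$ and $t=\log N$ proves the first claim.

For the second, it suffices to show that $[t-\ell,t+\ell]$ contains $O(\sqrt N)$ eigenvalues for each $t\in\ell\mathbb Z$ with $|t|\le1+\log N$. Delete row and column $i$ of $W$ to obtain $W_i$, and put $\xi=(\xi_{il})_{l\ne i}$. Then
$$W_i=\tilde W_i-\ell\operatorname{diag}(\xi),$$
where $\tilde W_i$ is independent of $\xi$. Let $Q$ be the spectral projection of $\tilde W_i$ onto $[t-2\ell,t+2\ell]$. The Hanson–Wright inequality [16] gives, for a constant $c>0$,
$$\mathbb P\big(\|Q\xi\|^2\le \tfrac v2\operatorname{rank}Q\ \big|\ Q\big)\le2e^{-c\operatorname{rank}Q}.$$
Hence w.h.p. $\|Q\xi\|^2\ge\frac v2\operatorname{rank}Q$ for all $(i,t)$ with $\operatorname{rank}Q\ge\sqrt N$.

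Suppose $[t-\ell,t+\ell]$ contains $n\ge\sqrt N+1$ eigenvalues of $W$. Interlacing and Weyl's inequality give $\operatorname{rank}Q\ge n-1$ for every $i$. Let $G,G_i,\tilde G_i$ be the resolvents of $W,W_i,\tilde W_i$ at $t+\mathrm i\ell$. The resolvent identity gives $\|\tilde G_i\xi\|\le2\|G_i\xi\|$, so
$$\|G_i\xi\|^2\ge\frac{\|Q\xi\|^2}{20\ell^2}\ge\frac{v(n-1)}{40\ell^2}.$$
The Schur complement formula gives $|G(i,i)|\le N/(\ell\|G_i\xi\|^2)$. Therefore
$$n\le2\ell\sum_i\operatorname{Im}G(i,i)\le\frac{80N}{v(n-1)},$$
and $n=O(\sqrt N)$. ■

*Lemma 3.3:* Let $\theta=(2\log N)^{-2m}$. On the event of Lemma 3.2, uniformly over real polynomials $q$ of norm one and degree less than $m$, only $o(N)$ eigenvalues $\lambda$ of $W$ satisfy $|q(\lambda)|<\theta$.

*Proof:* Write $q(\lambda)=q_*\prod_j(\lambda-z_j)$. Then $1\le|q_*|\prod_j2\max\{1,|z_j|\}$. For $|\lambda|\le\log N$ and any complex $z$, considering the cases $|z|\le2\log N$ and $|z|>2\log N$ gives
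$$\frac{|\lambda-z|}{\max\{1,|z|\}}\ge\frac{\min\{1,|\lambda-z|\}}{2\log N}.$$
It follows that
$$|q(\lambda)|\ge(4\log N)^{-m}\exp\Big(-\sum_j\log^+\frac1{|\lambda-\operatorname{Re}z_j|}\Big).$$

Discard the eigenvalues within $\ell$ of some $\operatorname{Re}z_j$. There are $O(m\sqrt N)=o(N)$ of them. For each $j$, the sum of $\log^+(1/|\lambda-\operatorname{Re}z_j|)$ over the remaining eigenvalues is at most $\int_\ell^1CNu\,du/u\le CN$. By Markov's inequality, the sum in the exponent is at most $m\log\log N$ for all but $CN/\log\log N$ of them. ■

### C. Information in the Reports

*Lemma 3.4:* Under A1 and A2, with generic or unit weights,
$$\mathsf I(a;\tilde y\mid Z)\le\alpha N^2+o(N^2).$$
This remains true if the initial states are replaced by deterministic vectors of norm at most $N$.

*Proof:* W.h.p. $\|W\|\le\log N$ and all $\|x_r\|\le N$. Since $\mathsf H(a)\le M\log2$, conditioning on this event costs $o(N^2)$.

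Put $\tau=1/(p\mu)$ and $\kappa=\tau\log N/\sqrt N$. For an initial state $x$, the binomial theorem gives
$$P^kx=(I-\Pi)x+\sum_{j\ge0}\phi_j(k)z_j,$$
where
$$\phi_j(k)=\tau^{-j-1}\binom kj\bar\lambda^{k-j},\qquad z_j=\tau^{j+1}N^{-j/2}W^j\Pi x .$$
Each $\phi_j$ is nonnegative and sums to one over $k$, so its $\ell_2$ norm is at most one. Also $\|z_j\|\le\tau N\kappa^j$.

Let $n$ be the least integer with $\tau N\kappa^n\le\sigma$. Then $n=(2+o(1))s/\log N$. For $j<n$, round $z_j$ to a $(\sigma/n)$-net of the ball of radius $\tau N\kappa^j$. Replace the other $z_j$ by zero. The entire infinite trajectory changes by at most $3\sigma$ in $\ell_2$.

The logarithm of the number of possible rounded values, over all experiments, is at most
$$KN\sum_{j<n}\log\frac{3n\tau N\kappa^j}{\sigma}=(1+o(1))\frac{KNs^2}{\log N}=\alpha N^2+o(N^2).$$
For either noise law, a shift by $u$ has relative entropy at most $u^2/2$. Given $Z$ and the rounded values, the remaining information is therefore at most $9K/2=o(N^2)$. The chain rule completes the proof. ■

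### D. Separating the Topologies

We first turn a small NLS residual into conditions that are linear in $a'$. Put
$$\eta_j=4N^2\sigma(2\sqrt N)^j .$$
By (2) and the choice of $m$,
$$\prod_{j<m}(2\eta_j)^K=e^{-\alpha N+o(N)}. \tag{4}$$

*Lemma 3.5:* If $a,a'\in\mathcal L$, then $D=L(a')-L(a)$ satisfies
$$\|DW^jx_r\|\le\eta_j\qquad(j<m,\ r\le K). \tag{5}$$

*Proof:* Let $P'=P(a')$ and $x=x_r$. Then $\|(P'^k-P^k)x\|\le2N\sigma$ for $k\le m$. The identity
$$(P'-P)P^kx=P'(P^k-P'^k)x+(P'^{k+1}-P^{k+1})x$$
gives
$$\|DP^kx\|\le4N^2\sigma\qquad(k<m). \tag{6}$$
Since $D\mathbf 1=0$, we have $DW^j=N^{j/2}D(P-\bar\lambda I)^j$. Expanding the power proves (5). ■

Let $U$ be the $N\times Km$ matrix with columns $W^jx_r$, for $j<m$ and $r\le K$. Write $U_i$ for its rows.

*Lemma 3.6:* Fix $\delta>0$. W.h.p., for every agent $i$, every set $R$ of at least $\delta N$ other agents contains a subset $R_0$ of size $Km$ with
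$$|\det(U_i-U_l)_{l\in R_0}|\ge e^{-o(N)},$$
uniformly in $i$ and $R$.

*Proof:* Fix $W$ in the event of Lemma 3.2. A unit vector $q\in\mathbb R^{Km}$ lists the coefficients of polynomials $q_1,\dots,q_K$, one of which has norm at least $N^{-1/2}$. The vector $Uq$ is Gaussian with covariance $\sum_rq_r(W)^2$. By Lemma 3.3, this covariance has $o(N)$ eigenvalues below $\theta^2/N$.

Let $\Pi_R$ project onto the zero-sum vectors supported on $R$. By interlacing, the covariance of $\Pi_RUq$ has at least $\delta N/2$ eigenvalues that are at least $\theta^2/N$. Hence
$$\mathbb P\big(\|\Pi_RUq\|\le\theta N^{-3/2}\big)\le N^{-\delta N/2}.$$

W.h.p. $\|U\|\le N^2(\log N)^m$. Take a net of the unit sphere with mesh $\theta N^{-4}(\log N)^{-m}$. By (2), its size is $e^{o(N)}$. A union bound over this net and over the at most $2^N$ sets $R$ shows that w.h.p. $\|\Pi_RUq\|\ge\theta N^{-2}$ for all unit $q$ and all $R$.

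Subtracting a constant from the entries of $Uq$ on $R$ leaves a vector of norm at least $\|\Pi_RUq\|$. So the matrix with rows $U_i-U_l$, $l\in R$, has smallest singular value at least $\theta N^{-2}$. By the Cauchy–Binet formula, one of its maximal minors has modulus at least $(\theta N^{-5/2})^{Km}$. This is $e^{-o(N)}$ by (2). ■

We can now count the list. Call $e$ *added* by $a'$ if $a_e=0$ and $a'_e=1$. The weights of added links do not enter $U$, and they supply the independence that the count needs.

Fix $\varepsilon\in(0,1/14)$. Let $S(a')$ be the set of agents with at least $\varepsilon N$ added links. If $a$ and $a'$ are admissible, the numbers of added and deleted links at any agent differ by at most $2N^{2/3}$. Thus, for large $N$,
$$a\text{ and }a'\text{ differ on at most }3\varepsilon N\text{ pairs at each }i\notin S(a'). \tag{7}$$

*Lemma 3.7:* Assume generic weights, and put $\omega(\varepsilon)=h(7\varepsilon)+(\alpha+2)\varepsilon$. W.h.p., for every set $S$ of agents, with $u=|S|/N$,
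$$\#\{a'\in\mathcal L:S(a')=S\}\le\exp\Big(N^2\big[\tfrac12\rho hu^2-\alpha u+\omega(\varepsilon)\big]\Big).$$

*Proof:* Condition on $a$, $\mathcal H$, the initial states, and the weights of the links present in $a$. This fixes $U$ and the admissible set. We may assume that $a$ is admissible, that (3) holds, and that Lemma 3.6 holds with $\delta=\varepsilon^2/4$.

By (7), at most $3\varepsilon N^2\le7\varepsilon M$ changed pairs meet the complement of $S$. Together with (3), this bounds the number of admissible $a'$ with $S(a')=S$ by
$$\exp\big(N^2[\tfrac12\rho hu^2+h(7\varepsilon)+o(1)]\big).$$

Fix such an $a'$. There is a set $T$ of at most $\varepsilon N$ agents such that every $i\in S$ has at least $\delta N$ added links into $T$. Indeed, by Chernoff's bound, a set containing each agent independently with probability $\varepsilon/2$ works with positive probability.

For each $i\in S\setminus T$, use Lemma 3.6 to select $Km$ of these links. Condition also on all weights that were not selected. Row $i$ of $DU$ is
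$$\sum_{l\neq i}(a'_{il}-a_{il})w_{il}(U_i-U_l).$$
It contains no weight selected for another agent, since $i\notin T$. The rows indexed by $S\setminus T$ are therefore independent.

Each such row is an affine image of $Km$ independent weights, with determinant at least $e^{-o(N)}$ in modulus. Its density is at most $C^{Km}e^{o(N)}=e^{o(N)}$. By (4), the probability that it lies in the box required by (5) is at most $e^{-\alpha N+o(N)}$. Hence (5) has probability at most
$$\exp\big(-\alpha(u-\varepsilon)N^2+o(N^2)\big).$$

Multiply by the number of candidates, apply Markov's inequality with a factor $e^{\varepsilon N^2}$, and take a union bound over $S$. Lemma 3.5 gives the claim. ■

It remains to exclude candidates that differ from $a$ on few pairs. A *row change at $i$* is a nonzero vector $d$ that is the $i$th row of $L(a')-L(a)$ for some $a'\in\{0,1\}^{\mathcal E}$. For each $l\ne i$, the coordinate $d_l$ has two possible values, which differ by $w_{il}$. These coordinates determine $d$.

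*Lemma 3.8:* If all weights are at least $N^{-3}$, then at most $2^n$ row changes at $i$ lie within distance $N^{-5}$ of a given $n$-dimensional subspace.

*Proof:* Delete coordinate $i$, and let $V$ be the image of the subspace. In a basis matrix of $V$, choose a maximal square minor of largest modulus. Let $F$ be its set of coordinates, so that $|F|\le n$. By Cramer's rule, $\|z\|_\infty\le N\|z_F\|_\infty$ for all $z\in V$.

If two of the row changes agree on $F$, their remaining coordinates differ by at most $2(N+1)N^{-5}<N^{-3}$. They must then be equal. ■

The hypothesis on the weights holds w.h.p. under A1.

*Lemma 3.9:* Assume generic or unit weights. For each $i$, let $\mathcal D_i$ be a family of at most $e^{\alpha N/7}$ row changes at $i$, determined by $(a,w,\mathcal H)$. W.h.p., no member $d$ of any $\mathcal D_i$ satisfies
$$|d^TW^jx_r|\le\eta_j\qquad(j<m,\ r\le K). \tag{8}$$

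*Proof:* Fix $(a,w,\mathcal H)$ in the event of Lemma 3.2, with all weights at least $N^{-3}$. Divide the real line into consecutive cells of length $\ell$. Call a cell *heavy* for $d$ if the corresponding spectral projection of $d$ has norm at least $N^{-6}$.

Let $k$ be the number of heavy cells. The part of $d$ outside them has norm at most $N^{-5}$, so $k\ge1$. By Lemmas 3.2 and 3.8, at most
$$N^k2^{Ck\sqrt N} \tag{9}$$
row changes at $i$ have exactly $k$ heavy cells.

Choose $\lceil k/2\rceil$ heavy cells at mutual distance at least $\ell$. Let $q$ be monic of degree $j<\lceil k/2\rceil$. One chosen cell is at distance at least $\ell/2$ from every root of $q$. Therefore
$$\|q(W)d\|\ge N^{-6}(\ell/2)^j .$$
The minimum of the left side over monic $q$ is the conditional standard deviation of $d^TW^jx_r$, given the terms with smaller $j$. The $j$th inequality in (8) thus has conditional probability at most $4N^8\sigma(4N)^j$. For $j<k_0=\lfloor m/4\rfloor$ and large $N$, this is at most $e^{-s/3}$.

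Consequently (8) has probability at most
$$\exp\big(-\tfrac13Ks\min\{k/2,k_0\}\big).$$
For $k\le2k_0$, multiply by (9) and sum over $i$ and $k$. The sum tends to zero because $Ks/\sqrt N\to\infty$. For $k>2k_0$, the probability is at most $e^{-\alpha N/6+o(N)}$, and there are at most $Ne^{\alpha N/7}$ vectors. ■

### E. Proof of Theorem 3.1

*Part (i).* We have $\mathsf H(a\mid Z)=\rho hM$. With Lemma 3.4, this gives the upper bound. For $u\in[0,1]$,
$$\tfrac12\rho hu^2-\alpha u\le u(\rho h/2-\alpha). \tag{10}$$
The list $\mathcal L$ is a function of $(\tilde y,Z)$ and contains $a$ w.h.p. Lemma 3.7 therefore yields
$$\mathsf H(a\mid\tilde y,Z)\le N^2\big[(\rho h/2-\alpha)_++\omega(\varepsilon)+o(1)\big].$$
Letting $\varepsilon\to0$ gives the lower bound.

*Part (ii).* Regard $\mathsf H(a\mid\tilde y,Z)$ as a polynomial in $\rho$, which vanishes at zero. By the chain rule, moving $e$ into $\mathcal H$ increases the conditional entropy by the entropy of $a_e$ given the other available data. The derivative in $\rho$ is thus $M(h-\iota_N(\rho))$. It follows that
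$$\mathsf I(a;\tilde y\mid Z)=M\int_0^\rho\iota_N(t)\,dt. \tag{11}$$
Since conditioning reduces entropy, $\iota_N$ is nonincreasing.

Choose $\rho'<\rho$ with $\alpha<\rho'h/2$. By (i), the integrals up to $\rho'$ and up to $\rho$ both tend to $2\alpha$. Hence
$$(\rho-\rho')\iota_N(\rho)\le\int_{\rho'}^\rho\iota_N(t)\,dt\to0 .$$

*Part (iii).* Choose $\delta\in(0,1/2)$ with $h(\delta)\le\alpha/7$. Apply Lemma 3.9 to the row changes that alter at most $\delta N$ pairs. With Lemma 3.5, it shows that w.h.p. no $a'\in\mathcal L$ differs from $a$ on between $1$ and $\delta N$ pairs at any agent.

Choose $\varepsilon$ so small that $3\varepsilon\le\delta$ and $\omega(\varepsilon)<\delta(\alpha-\rho h/2)$. By (10), the bound in Lemma 3.7 is less than one when $u\ge\delta$. So every $a'\in\mathcal L$ has $|S(a')|<\delta N$.

By (7), an agent outside $S(a')$ has at most $\delta N$ changed pairs, and hence none. All changes therefore lie inside $S(a')$. An agent in $S(a')$ then has fewer than $\delta N$ changed pairs, and hence none either. Thus $\mathcal L=\{a\}$ w.h.p. ■

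*Remark 3.10:* Lemma 3.4, equation (11) and monotonicity give
$$\iota_N(\rho)\le 2\alpha/\rho+o(1).$$
This bound needs neither generic weights nor Gaussian initial states. In particular, it applies to the impulse at a single agent used in [1].

## IV. Unweighted Networks and Eigenvalues

### A. Topology Estimation with Unit Weights

With unit weights, the added links carry no fresh randomness. We can still use the randomness of the initial states, one row at a time.

*Theorem 4.1:* Assume A1 and A2 with unit weights. If $\alpha<\rho h/2$, no estimator equals $a$ w.h.p. If $\alpha>\rho h$, the NLS estimate equals $a$ w.h.p.

*Proof:* The first claim follows from Lemma 3.4 and Fano's inequality.

For the second, call a row change $d$ *degenerate* if $\|q(W)d\|\le\theta N^{-6}$ for some polynomial $q$ of norm one and degree less than $m$. Take a net of these polynomials with mesh $\theta N^{-8}(\log N)^{-m}$. Its size is $e^{o(N)}$. Since $\|d\|\le N$, a degenerate $d$ satisfies $\|q(W)d\|\le2\theta N^{-6}$ for some $q$ in the net.

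By Lemma 3.3, such a $d$ is within $N^{-5}$ of a subspace of dimension $o(N)$ determined by $q$. Lemma 3.8 leaves only $e^{o(N)}$ degenerate row changes. By Lemma 3.9, w.h.p. none of them satisfies (8).

For a nondegenerate $d$, the Gaussian vector $(d^TW^jx_r)_{j<m}$ has covariance at least $\theta^2N^{-12}I$. By (2) and (4), condition (8) has probability at most $e^{-\alpha N+o(N)}$. By (3), admissible candidates give at most $Ne^{\rho hN+o(N)}$ row changes. A union bound and Lemma 3.5 give $\mathcal L=\{a\}$ w.h.p. ■

The next result assumes no randomness in the graph and no known links.

*Theorem 4.2:* Fix $C_0>0$ and $\alpha>2\log2$. Let $a$ be any unweighted graph whose Laplacian eigenvalues all have multiplicity at most $C_0\sqrt N$. Run one experiment (1) from a known standard Gaussian state $x$, with $\sigma=\exp(-\sqrt{\alpha N\log N})$. Then least squares over all graphs, using the samples $k\le n=\lfloor\sqrt{\alpha N/\log N}\rfloor$, returns $a$ w.h.p., uniformly in $a$.

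*Proof:* W.h.p. the true residual is at most $N^2\sigma^2$. Suppose another graph has residual at most $N^2\sigma^2$. Then (6) holds for $k<n$. Since $L=N(I-P)$, some row change $d$ satisfies
$$|d^TL^jx|\le4N^2\sigma(2N)^j\qquad(j<n). \tag{12}$$

Let $r$ be the number of eigenspaces of $L$ on which $d$ has a nonzero projection, and put $k=\min\{r,n\}$. The vectors $d,Ld,\dots,L^{k-1}d$ are linearly independent and have integer entries. Their Gram determinant is therefore at least one. Since $k\log N\le s$, the probability of (12) is at most
$$\prod_{j<k}4N^2\sigma(2N)^j\le e^{-(1/2-o(1))ks}.$$

There are at most $N2^N$ row changes. Those with $r\ge n$ contribute at most $N2^Ne^{-\alpha N/2+o(N)}\to0$. For each $r<n$, Lemma 3.8 leaves at most $N^{r+1}2^{C_0r\sqrt N}$ row changes. Their total contribution tends to zero because $s/\sqrt N\to\infty$. ■

### B. Eigenvalue Estimation

The convergence rate of the network is the second largest eigenvalue $\lambda_2(P)$. The administrator is given only $\tilde y$ and the constant $\bar\lambda$.

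*Theorem 4.3:* Assume A1 and A2, with $K=1$ and generic or unit weights. For every $\alpha>0$, there is an estimate $\hat\lambda$ such that w.h.p.
$$|\hat\lambda-\lambda_2(P)|\le\frac{10\log^4N}{\alpha N^{3/2}} .$$

*Proof:* Put $x=x_1$, $\Lambda=\log N$ and $k=\lfloor m/2\rfloor$. Let $\lambda_*$ be the largest eigenvalue of $W$ on $\mathbf 1^\perp$, with unit eigenvector $z$. W.h.p. $\|W\|\le\Lambda$, $\|x\|\le N$, $|z^Tx|\ge1/N$ and $J(a)\le N^2\sigma^2$.

For $j\le k$, the vector
$$N^{j/2}\,\Pi\sum_{i=0}^j\binom ji(-\bar\lambda)^{j-i}\tilde y_1(i)$$
approximates $W^j\Pi x$ to within $N\sigma(2\sqrt N)^j$. For $|t|\le\Lambda$, let $q_t(\lambda)=T_k(1+(\lambda-t)/\Lambda)$, where $T_k$ is the Chebyshev polynomial. By the three-term recurrence, the coefficients of $q_t$ have absolute sum at most $7^k$. The reports therefore give an estimate $f(t)$ of $\|q_t(W)\Pi x\|$ with error at most
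$$7^kN\sigma(2\sqrt N)^k=e^{-s/2+o(s)}\le1 .$$

Let $\hat t$ be the supremum of the $t\in[-\Lambda,\Lambda]$ with $f(t)\ge2N$, or $-\Lambda$ if there is none. If $t\ge\lambda_*$, then $f(t)\le N+1$. Hence $\hat t\le\lambda_*$.

Put $\Delta=9\Lambda^3/k^2$. We have $T_k(1+u)\ge\frac12e^{k\sqrt u}$ for $0\le u\le1/4$. If $\lambda_*-\Delta\ge-\Lambda$, this gives $f(\lambda_*-\Delta)\ge N^2/2-1\ge2N$. So $\hat t\ge\lambda_*-\Delta$ in all cases.

Set $\hat\lambda=\bar\lambda+\hat t/\sqrt N$. Since $k^2=(1+o(1))\alpha N/\log N$, the claim follows. ■

*Remark 4.4:* Take generic weights, one experiment, and any $0<\alpha<\rho h/2$. Theorems 3.1 and 4.3 then apply to the same reports. The links are hidden, while the convergence rate is determined to within $N^{-3/2+o(1)}$. For comparison, the bulk of the spectrum has width at least of order $N^{-1/2}$, and one link can move an eigenvalue by as much as $2/N$. Each report is also accurate to within a factor times $\sigma$, which is smaller than every power of $1/N$.

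## V. Conclusion

We found the noise level at which a dense random consensus network, with generic known weights and Gaussian initial states, stops revealing its links. The transition runs directly from exact recovery to vanishing information about each link. The private side still permits an accurate estimate of the convergence rate.

Several questions remain open. For unit weights, we do not close the gap between $\alpha=\rho h/2$ and $\alpha=\rho h$. For an impulse at a single agent, we have only the information bound of Remark 3.10. Sparse random networks are not covered by the sharp result. Finally, our topology estimators use exhaustive search, and we do not know whether an efficient eavesdropper can reach the threshold.
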